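# On the Complexity of LP-Type Optimization with Few Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matoušek showed that, in a nondegenerate LP-type problem of fixed dimension $d$ with $n$ constraints, the best solution violating at most $k$ constraints can be found in $O(nk^d)$ time. For $d\ge2$, and provided that the optimum stays defined after any $k$ constraints are deleted, we give a Las Vegas algorithm with expected running time $O(nk^{d-1}+k^d\log^3k)$. Its expected number of primitive operations (oracle calls on sets of constant size) is $O(nk^{d-1})$, and we prove a matching lower bound on this number for $k\le n/2$. Without nondegeneracy we obtain the same number of primitive operations and expected time $O(nk^{d-1}+k^{d+1})$.

## 1. Introduction

*Fitting with Outliers.* A typical instance of the question studied here is the following:

> Among all balls that miss at most $k$ of $n$ given points in $\mathbb R^m$, find one of least radius.

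The ball may be replaced by an ellipsoid, or the whole task by a linear or convex program in which $k$ constraints may be ignored. Matoušek [14] treated such questions together, in the framework of LP-type problems of Sharir and Welzl [20]. For a nondegenerate problem with $n$ constraints and constant combinatorial dimension $d$, his Theorem 1.2 finds the best solution with at most $k$ violations in $O(nk^d)$ time. The algorithm solves $O(k^d)$ ordinary LP-type problems.

Faster methods have since been found for particular geometric problems, notably by Chan [6].¹ To our knowledge, $O(nk^d)$ has remained the best bound in the general framework. In this paper we lower the exponent of $k$ by one, up to an additive term, and we show that the new exponent is the right one.

*LP-Type Problems.* The *level* of a basis is the number of constraints that violate it. Matoušek's algorithm spends linear time on each of the $O(k^d)$ bases of level at most $k$, although only $O(k^{d-1})$ bases have level exactly $k$. He asked whether the second bound can be exploited by an algorithm [14, Section 4]. We show that it can.

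Our bounds refer to the model of Section 2.1. Its primitive operation, an *evaluation*, returns the value of a set of at most $d+1$ constraints in constant time. As in [14], we also assume that a starting basis can be found in linear time. The value $-\infty$ means that the optimum is undefined, and a basis with any other value is called *proper*.²

**Theorem 1.1.** *Fix $d\ge2$. Let $(H,w)$ be a nondegenerate LP-type problem of dimension at most $d$ with $n$ constraints, and let $1\le k<n$. Assume that no deletion of at most $k$ constraints results in the value $-\infty$. Then a Las Vegas algorithm finds the proper basis of least value among those of level at most $k$, and lists all proper bases of level exactly $k$, in expected time*

$$O(nk^{d-1}+k^d\log^3k).$$

*The expected number of evaluations is $O(nk^{d-1})$.*

The assumption concerning $-\infty$ holds automatically if only the empty set can have this value, as is the case for enclosing balls. When the assumption fails, the algorithm can detect this with high probability.

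**Theorem 1.2.** *Let $d\ge2$, $k\ge1$, and $n\ge k+d$. Consider a randomized algorithm that has access to its input only through evaluations. Suppose that, for every nondegenerate LP-type problem of dimension at most $d$ with $n$ constraints and no value $-\infty$, it finds the best basis of level at most $k$ with probability at least $2/3$. Then on some such problem its expected number of evaluations is at least*

$$\frac{n-k-d+1}{6(d+1)}\left(\frac{k}{d-1}\right)^{d-1}.$$

*For fixed $d$, $n\ge4d$, and $k\le n/2$, this is $\Omega(nk^{d-1})$.*

So for $k\le n/2$ the number of evaluations in Theorem 1.1 is optimal up to a constant factor. In that range the running time is within a factor $O(\log^3k)$ of optimal, and within a constant factor if $n\ge k\log^3k$.

*Paper Overview and Further Results.* Matoušek also asked for an algorithm that deals with degeneracy directly. In the abstract setting, removing degeneracy can force the dimension to grow [15], and the dimension is the exponent in all these bounds. The first half of our algorithm does not need nondegeneracy, and it gives the following.

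**Theorem 1.3.** *Fix $d\ge2$. Let $(H,w)$ be any LP-type problem of dimension at most $d$ with $n$ constraints, and let $1\le k<n$. A proper basis of least value among those of level at most $k$ (if there is one) can be found in $O(nk^{d-1}+k^{d+1})$ expected time, with $O(nk^{d-1})$ expected evaluations. The algorithm is deterministic, except that it solves $O(k^{d-1})$ ordinary LP-type problems on subsets of $H$.*

Section 2 collects the facts we need about LP-type problems. In Section 3 we replace the problem by $O(k^d)$ small weighted sets, from which the violators of every relevant basis can be read off. This proves Theorem 1.3. To prove Theorem 1.1, we then pick out the bases of level $k$ at polylogarithmic amortized cost per candidate. Section 4 contains the proof of Theorem 1.2. It also shows that the time bound of Theorem 1.1, if it held for degenerate problems, would give near-linear algorithms for detecting cliques in hypergraphs.

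We use several earlier ideas. The lemmas of Section 2 are due to Matoušek [14] and Clarkson [7] (see also [17] and [11]), or are adaptations of their arguments, together with a theorem of Stanley [21]. The tree in Section 3.1 follows the pattern of Monien's representative families [16] and of the sunflower kernel for hitting sets [10]. Repeatedly peeling off an optimal solution was used for approximate fitting with outliers by Agarwal, Har-Peled, and Yu [1]. Petručeņa [18] uses two nested rounds of peeling for placing a unit ball in $\mathbb R^3$.

Estimating the number of violators by sampling is standard [4]. Grouping sets by their traces on a random sample is the bit sampling of Indyk and Motwani [12] (see also [13]). Eliminating candidates in rounds by correlated estimates appears, for instance, in [5]. What makes these tools sufficient here is the observation that all bases of level close to $k$ fall into $O(k^{d-1})$ small clusters in the Hamming metric.

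---

¹ For linear programming with $k$ violations, Chan obtains expected time $O((n+k^2)\log n)$ in the plane and roughly $O(n+k^{11/4}n^{1/4})$ in three dimensions. He also improves the bound of [14] for enclosing circles. We do not claim to improve such special-purpose algorithms, and our lower bound does not apply to them.

² Constants in the $O(\ )$ notation may depend on $d$. In running times, $\log k$ is short for $\log_2(k+1)$.

## 2. LP-Type Problems

### 2.1. Definitions and Primitive Operations

Let $H=\{1,\dots,n\}$ be a set of *constraints*. Let $w$ map the subsets of $H$ to a linearly ordered set with least element $-\infty$. We write $G+h$ for $G\cup\{h\}$. The constraint $h$ *violates* $G$ if $w(G+h)>w(G)$, and $V(G)$ denotes the set of all such constraints. The pair $(H,w)$ is an *LP-type problem* if the following hold for all $F\subseteq G\subseteq H$.

**Monotonicity.** $w(F)\le w(G)$.

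**Locality.** If $w(F)=w(G)>-\infty$, then $V(G)\subseteq V(F)$.

A *basis for* $G$ is an inclusion-minimal subset of $G$ with value $w(G)$. A *basis* is a set that is a basis for itself, and the *dimension* is the largest size of a basis. The *level* of a basis $B$ is $\ell(B)=|V(B)|$.

**Lemma 2.1.** *Let $B$ be a proper basis and $B\subseteq G$. Then $w(G)=w(B)$ if and only if $G\cap V(B)=\emptyset$. In that case $V(G)=V(B)$.*

*Proof.* Suppose $w(G)=w(B)$. Monotonicity gives $V(B)\subseteq V(G)$, locality gives the reverse inclusion, and $V(G)$ is disjoint from $G$. Conversely, suppose $G\cap V(B)=\emptyset$, and add the elements of $G$ to $B$ one at a time. By locality, no step raises the value. □

Put

$$w_k=\min\{w(G): |H\setminus G|\le k\}.$$

By Lemma 2.1, if $w_k>-\infty$, then $w_k$ is the least value of a proper basis of level at most $k$.

We make the following computational assumptions.

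* An *evaluation* returns $w(Q)$, for a given $Q$ with $|Q|\le d+1$, in constant time. Values can be stored and compared at unit cost.
* For a given $G\subseteq H$, in $O(n)$ time we can find a proper basis contained in $G$, or learn that $w(G)=-\infty$.

A basis for a set of size at most $d+1$ can be found with $O(1)$ evaluations. Hence so can the answers to the violation tests and basis changes of [20] and [14]. Conversely, if no nonempty set has value $-\infty$, an evaluation amounts to at most $d+1$ basis changes and reading the value of the final basis.

Under these assumptions, the algorithm of Sharir and Welzl [20] computes a basis for any $G\subseteq H$ in $O(n)$ expected time, whether or not the problem is degenerate. We call it *the solver*.

### 2.2. Nondegenerate and Uniform Problems

A problem is *nondegenerate* if distinct bases have distinct values. Then every $G$ has a unique basis $B(G)$, and this basis lies in every subset of $G$ of value $w(G)$. We call a nondegenerate problem *uniform* if all its proper bases have exactly $d$ elements. The next lemma is Lemma 2.4 of [14], adapted to allow the value $-\infty$.

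**Lemma 2.2.** *Let $(H,w)$ be nondegenerate of dimension at most $d$, and let $k\le n-d$. There is a uniform problem $(H,\bar w)$ with the following properties.*

(i) *An evaluation for $\bar w$ takes $O(1)$ evaluations for $w$. A basis for a set under $\bar w$ is found by one call of the solver and $O(n)$ further time.*

(ii) *We have $\bar w_k>-\infty$ if and only if $w_k>-\infty$. In that case, if $\bar B$ is the best proper $\bar w$-basis of level at most $k$, then $B(\bar B)$ is the best proper $w$-basis of level at most $k$.*

(iii) *Every proper $w$-basis of level $k$ equals $B(\bar B)$ for some proper $\bar w$-basis $\bar B$ of level $k$.*

*Proof.* Put $\bar w(G)=-\infty$ if $|G|<d$ or $w(G)=-\infty$. Otherwise let $m=d-|B(G)|$, let $p_1>\dots>p_m$ be the $m$ largest elements of $G\setminus B(G)$, and put

$$\bar w(G)=(w(G),p_1,\dots,p_m),\qquad \bar B(G)=B(G)\cup\{p_1,\dots,p_m\}.$$

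These values are compared lexicographically. The first entry determines $B(G)$, and hence $m$.

If $G$ is enlarged without changing $w(G)$, no $p_i$ decreases. This gives monotonicity. A constraint $h\notin G$ violates $G$ under $\bar w$ exactly if $h\in V(B(G))$, or $m>0$ and $h>p_m$. This condition depends only on $\bar w(G)$, which gives locality.

The set $\bar B(G)$ has value $\bar w(G)$, is determined by this value, and lies in every subset of $G$ with this value. So the proper bases are the $d$-element sets $\bar B(G)$, and the problem is uniform. Part (i) is clear from the definition.

Sets missing at most $k$ constraints have at least $d$ elements. Hence $\bar w_k=-\infty$ if $w_k=-\infty$, and otherwise the first entry of $\bar w_k$ is $w_k$. Every $w$-violator of $B(\bar B)$ is a $\bar w$-violator of $\bar B$, and (ii) follows.

For (iii), let $B$ have level $k$, and take $\bar B=\bar B(H\setminus V(B))$. Its $\bar w$-violators include $V(B)$, and by Lemma 2.1 there are no others. □

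### 2.3. Bases of a Given Level

The following is the step behind Lemma 2.6 of [14].

**Lemma 2.3.** *Let $B$ be a proper basis of a nondegenerate problem, and let $0\le i\le\ell(B)$. Then there is a proper basis $B'$ of level $i$ with $V(B')\subseteq V(B)$.*

*Proof.* By induction we may assume $i=\ell(B)-1$. Let $G=H\setminus V(B)$. Choose $h_0\in V(B)$ with $w(G+h_0)$ minimum, and put $B'=B(G+h_0)$. Since $w(G+h_0)>w(G)$, the basis $B'$ is proper and contains $h_0$. By Lemma 2.1, $V(B')\subseteq V(B)\setminus\{h_0\}$.

Suppose that some $h\in V(B)\setminus\{h_0\}$ does not violate $B'$. Then

$$w(G+h)\le w(G+h_0+h)=w(B')=w(G+h_0).$$

By the choice of $h_0$ we have equality, so $B(G+h)=B'$. This is impossible, since $h_0\notin G+h$. □

To count bases in the presence of $-\infty$, we use the following theorem of Stanley [21, Chapters II and III] on the $h$-vectors of shellable complexes.

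> Let $F_1,\dots,F_s$ be the facets of a simplicial complex with at most $n$ vertices, each facet having $n-d$ vertices. Suppose that for each $j$ there is a set $V_j\subseteq F_j$ such that the subsets of $F_j$ lying in no earlier facet are exactly those containing $V_j$. Then there is a homogeneous ideal $J$ in $\mathbb R[z_1,\dots,z_d]$ such that, for every $i$, the number of $j$ with $|V_j|=i$ is the dimension of the degree-$i$ part of $\mathbb R[z_1,\dots,z_d]/J$.

**Lemma 2.4.** *In a uniform problem, the number $b_i$ of proper bases of level $i$ satisfies*

$$b_i\le\binom{i+d-1}{d-1},$$

*with equality if and only if $w_i>-\infty$.*

*Proof.* We may assume that a proper basis exists. List the sets $H\setminus B$, for the proper bases $B$, in order of decreasing $w(B)$, and take them as the facets of a complex. A set $D\subseteq H\setminus B$ lies in no earlier facet exactly if $B=B(H\setminus D)$. By Lemma 2.1 this means $V(B)\subseteq D$. So Stanley's theorem applies, and it gives the inequality. It also shows that if the inequality is strict for some $i$, then it is strict for all larger $i$, because an ideal that is nonzero in one degree is nonzero in all higher degrees.

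For the case of equality we use the sampling argument of Clarkson [7]. Put each constraint into a set $R$ independently with probability $1-y$. A proper basis $B$ equals $B(R)$ with probability $(1-y)^dy^{\ell(B)}$. Therefore

$$(1-y)^d\sum_i b_iy^i=1-\sum_{G:\,w(G)=-\infty}(1-y)^{|G|}y^{n-|G|}.$$

Let $i_0$ be the least $i$ with $w_i=-\infty$; it exists because $w(\emptyset)=-\infty$ in a uniform problem. The lowest term of the last sum is $cy^{i_0}$ with $c>0$. Divide by $(1-y)^d$ and compare coefficients. We get $b_i=\binom{i+d-1}{d-1}$ for $i<i_0$, and strict inequality for $i=i_0$. □

By Lemmas 2.2(iii) and 2.4, the bound $O(k^{d-1})$ on the number of proper bases of level $k\le n-d$ holds for all nondegenerate problems, including those that take the value $-\infty$. This was another question in [14, Section 4].

## 3. The Algorithm

### 3.1. Collecting Small Witnesses

Throughout this section we put $K=2^dk$, and we call $G\subseteq H$ *large* if $|H\setminus G|\le K$. Nondegeneracy is not assumed until Section 3.3.

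**Lemma 3.1.** *With $O(k^{d-1})$ calls of the solver and $O(nk^{d-1})$ further time, one can compute a list $\mathcal S$ of $O(k^d)$ sets of size at most $d$, a value $\tau(S)$ for each entry $S$ of $\mathcal S$, and a list $\mathcal C_0$ of $O(k^d)$ bases, with the following properties.*

(i) *Every $Q\subseteq H$ contains some $S\in\mathcal S$ with $\tau(S)\ge w(Q)$.*

(ii) *If a large set $G$ contains $S\in\mathcal S$, then $G$ contains some $C\in\mathcal C_0$ with $w(C)\ge\tau(S)$. In particular, $w(G)\ge\tau(S)$.*

*Proof.* The entries of $\mathcal S$ are the nodes of a tree. The root is $\emptyset$, and each child of a node $S$ has the form $S+h$ with $h\notin S$. A node $S$ is processed in one of three ways.

(a) Suppose $|S|\le d-2$. Put $G_0=H$. For $i=0,\dots,K$, let $B_i$ be a basis for $G_i$, and put $G_{i+1}=G_i\setminus(B_i\setminus S)$. Add $B_0,\dots,B_K$ to $\mathcal C_0$ and set $\tau(S)=w(G_K)$. The children are the sets $S+h$ with $h\in(B_0\cup\dots\cup B_K)\setminus S$.

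(b) Suppose $|S|=d-1$ and $|H\setminus S|>K$. Evaluate $w(S+h)$ for all $h\notin S$. By linear-time selection, find $K+1$ constraints $h_0,\dots,h_K$ giving the largest values, with ties broken arbitrarily. Add a basis for each $S+h_i$ to $\mathcal C_0$, and set $\tau(S)=\min_i w(S+h_i)$. The children are the sets $S+h_i$.

(c) In the remaining cases, add a basis for $S$ to $\mathcal C_0$ and set $\tau(S)=w(S)$. If $|S|=d-1$, all sets $S+h$ with $h\notin S$ are children. If $|S|=d$, there are no children.

A node has at most $d(K+1)$ children, so there are $O(k^j)$ nodes at depth $j$. Each node of depth at most $d-2$ calls the solver $K+1$ times. A node of depth $d-1$ takes $O(n)$ time, and a node of depth $d$ takes constant time. Since $k<n$, the stated bounds follow.

To prove (i), first note that $\tau(S)\ge w(S)$ in all three cases; in case (a) this holds because $S\subseteq G_K$. Let $B$ be a basis for $Q$, and let $S$ be a deepest node contained in $B$. If $S=B$, we are done. Otherwise $|S|\le d-1$ and no child of $S$ is contained in $B$, which rules out case (c). In case (a), $B$ avoids all the sets $B_i\setminus S$. Thus $B\subseteq G_K$ and $w(B)\le\tau(S)$. In case (b), $B=S+h$ for a constraint $h$ that was not selected, and again $w(B)\le\tau(S)$.

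We turn to (ii). In case (a) the $K+1$ sets $B_i\setminus S$ are pairwise disjoint, so one of them avoids $H\setminus G$. For this index, $B_i\subseteq G$ and $w(B_i)=w(G_i)\ge w(G_K)=\tau(S)$. In case (b) some $h_i$ lies in $G$, and we take the basis for $S+h_i$. In case (c) we take the basis for $S$. □

Applying (i) with $Q=G$, and then (ii), we see that **$\mathcal C_0$ contains a basis for every large set $G$.**

### 3.2. Reading Off the Violators

The next lemma removes the need for any further evaluations.

**Lemma 3.2.** *From the output of Lemma 3.1 one can compute, in $O(k^d\log k)$ time, a set $\mathcal C$ of $O(k^d)$ proper bases and a collection of lists of constraints, of total length $O(k^d)$, with the following properties.*

(i) *For every proper basis of level at most $k$, the set $\mathcal C$ contains a basis with the same value and the same violators.*

(ii) *For every $B\in\mathcal C$, the set $V(B)$ is the union of at most $2^d$ prefixes of the lists, each of length at most $k$. These prefixes are recorded with $B$. In particular, $\ell(B)\le K$.*

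*Proof.* Remove repetitions from $\mathcal C_0$ and from $\mathcal S$, keeping for each $S$ its largest value $\tau(S)$. For every $S\in\mathcal S$ and $h\in S$, enter $h$ with key $\tau(S)$ into a list $L(S\setminus\{h\})$. Sort each list by decreasing key. No list contains a constraint twice.

Let $B\in\mathcal C_0$ be proper. For each $A\subseteq B$, consider the prefix of $L(A)$ formed by the entries with key greater than $w(B)$; it is empty if there is no such list. Let $W(B)$ be the union of these prefixes. Call $B$ *blocked* if it contains some $S\in\mathcal S$ with $\tau(S)>w(B)$. We make two claims.

*If $\ell(B)\le K$, then $B$ is not blocked and $W(B)\subseteq V(B)$.* The set $G=H\setminus V(B)$ is large and has value $w(B)$. By Lemma 3.1(ii), it contains no $S$ with $\tau(S)>w(B)$. So $B$ is not blocked. If $h\in W(B)$, then $A+h$ is such a set $S$ for some $A\subseteq B$, and hence $h\notin G$.

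*If $B$ is not blocked, then $V(B)\subseteq W(B)$.* Let $h\in V(B)$. By Lemma 3.1(i), there is an $S\subseteq B+h$ with $\tau(S)\ge w(B+h)>w(B)$. Since $B$ is not blocked, $h\in S$. So $h$ lies in the prefix of $L(S\setminus\{h\})$.

Let $\mathcal C$ consist of the proper bases in $\mathcal C_0$ that are not blocked and whose prefixes all have length at most $k$. Binary search decides this in $O(\log k)$ time per basis. For $B\in\mathcal C$, the second claim gives $\ell(B)\le|W(B)|\le2^dk=K$. The first claim then gives $W(B)=V(B)$. This proves (ii).

Now let $B$ be any proper basis of level at most $k$. The list $\mathcal C_0$ contains a basis $C$ for the large set $H\setminus V(B)$. By Lemma 2.1, $w(C)=w(B)$ and $V(C)=V(B)$. By the first claim, $C$ is not blocked and each of its prefixes has length at most $k$. So $C\in\mathcal C$. □

*Proof of Theorem 1.3.* By Lemma 3.2(ii), the level of a member of $\mathcal C$ can be computed in $O(k)$ time, by marking the elements of its prefixes in an array. We do this for all $O(k^d)$ members and return the best one of level at most $k$. Lemma 3.2(i) shows that the answer is correct. □

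### 3.3. Finding All Bases of Level $k$

To save a further factor of almost $k$, we can afford to compute only about $k^{d-1}$ levels exactly. Each of the other levels is estimated from the exact level of a nearby basis. As the estimates become more precise they become more expensive, but by Lemma 2.4 fewer candidates remain.

**Lemma 3.3.** *Let $(H,w)$ be uniform, and let the output of Lemma 3.2 be given. There is a randomized procedure that makes no evaluations, runs in $O(k^d\log^3k)$ expected time, and outputs a set of proper bases of level $k$. With probability at least $3/4$, it outputs all of them.*

*Proof.* By nondegeneracy, $\mathcal C$ contains every proper basis of level $k$. Put

$$M=\binom{K+d-1}{d-1}=O(k^{d-1}),\qquad N=|\mathcal C|+K,\qquad \lambda=\lceil4\ln N\rceil=O(\log k).$$

We have $N\ge4$ and $\lambda\ge6$. By Lemma 2.4, every level up to $K$ has at most $M$ proper bases. The *distance* of two bases $B,B'$ is the size of the symmetric difference of $V(B)$ and $V(B')$.

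*Traces.* Let $U$ be the set of constraints occurring in the lists, renumbered by consecutive integers. Then $|U|=O(k^d)$. A *$p$-sample* is a set $R$ containing each element of $U$ independently with probability $p$. The *trace* of $B\in\mathcal C$ on $R$ is $V(B)\cap R$.

For $\mathcal A\subseteq\mathcal C$, we can draw a $p$-sample, compute the traces of all members of $\mathcal A$, and group the members by equal trace, in expected time

$$O(k^d+pk|\mathcal A|). \tag{1}$$

To do so, we copy the lists, leaving out the constraints not in $R$ and remembering the original positions. For each $B\in\mathcal A$ we read what is left of its prefixes, which is at most $2^dpk$ entries in expectation. A radix sort of all the resulting pairs $(B,h)$ removes repetitions and gives each trace as a sorted string. These strings can be sorted lexicographically in time linear in their number, their total length, and $|U|$ [2, Section 3.2].

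*The invariant.* The procedure maintains a set $\mathcal A\subseteq\mathcal C$ and a power of two $j$. The intended invariant is

$$\mathcal A\text{ contains all proper bases of level }k,\quad\text{and}\quad|\ell(B)-k|\le j\ \text{ for all }B\in\mathcal A. \tag{2}$$

Initially $\mathcal A=\mathcal C$ and $j$ is the least power of two with $j\ge K$, so (2) holds. The invariant has two consequences. The first is that $|\mathcal A|\le(2j+1)M$. The second is the key point:

$$\text{among any }M+1\text{ members of }\mathcal A,\text{ two are at distance at most }4j. \tag{3}$$

Indeed, let $i=\max(0,k-j)$. By Lemma 2.3, each $B\in\mathcal A$ has a proper basis $B'$ of level $i$ with $V(B')\subseteq V(B)$. The distance of $B$ and $B'$ is $\ell(B)-i\le2j$. There are at most $M$ possibilities for $B'$, so (3) follows from the triangle inequality.

*A round.* While $j>300\lambda^2$, we carry out the following steps.

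1. Draw $4\lambda$ independent $p$-samples with $p=1/(4j)$. Two members of $\mathcal A$ are *matched* if they have equal traces on at least one of these samples.

2. Go through $\mathcal A$ in any order. If $B$ is matched to a basis that has already been declared a *center*, let $Z(B)$ be such a center. Otherwise declare $B$ a center, put $Z(B)=B$, and compute $\ell(B)$ exactly.

3. Draw a new $q$-sample $R$ with $q=300\lambda^2/j$. For each $B\in\mathcal A$, compute

$$e(B)=\ell(Z(B))+\frac{|V(B)\cap R|-|V(Z(B))\cap R|}{q}.$$

4. Keep in $\mathcal A$ only the bases with $|e(B)-k|\le j/4$, and halve $j$.

Once $j\le300\lambda^2$, we compute the levels of all members of $\mathcal A$ exactly and output those of level $k$. The procedure *gives up*, with empty output, if $|\mathcal A|>(2j+1)M$ at the start of a round or of this final step. It also gives up if a round produces more than $M$ centers.

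*Running time.* Because of these cutoffs, the following bounds hold whether or not (2) is maintained. By (1) and $|\mathcal A|=O(jk^{d-1})$, Step 1 takes $O(\lambda k^d)$ expected time and Step 3 takes $O(\lambda^2k^d)$.

In Step 2 we store, with each group of equal traces, a pointer to a center in that group if there is one. Finding $Z(B)$ then takes $O(\lambda)$ time. The exact levels take $O(Mk)=O(k^d)$ time in all.

There are $O(\log k)$ rounds, and the final step takes $O(\lambda^2Mk)$ time. The total is $O(k^d\log^3k)$.

*Probability of success.* Suppose that (2) holds at the start of a round. Two bases at distance $\delta$ have equal traces on a $p$-sample with probability $(1-p)^\delta$.

If $\delta\le4j$, this probability is at least $1/4$. The two bases then fail to be matched with probability at most $(3/4)^{4\lambda}\le e^{-\lambda}$. If $\delta>8j\lambda$, they are matched with probability at most $4\lambda e^{-2\lambda}\le e^{-\lambda}$.

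Except with probability $\frac12N^2e^{-\lambda}$, neither of these events occurs for any pair. Assume this. No two centers are matched, so any two are at distance greater than $4j$. By (3) there are at most $M$ centers. Moreover, each $B$ is at distance at most $8j\lambda$ from $Z(B)$.

Now fix the outcome of Steps 1 and 2. We have

$$e(B)-\ell(B)=\sum_h\pm\left(\frac{[h\in R]}{q}-1\right),$$

where $h$ runs through the symmetric difference of $V(B)$ and $V(Z(B))$. The sign is positive if $h\in V(B)$ and negative otherwise. The terms are independent, have mean zero, and are at most $1/q$ in absolute value. Their total variance is at most $8j\lambda/q$. Bernstein's inequality gives

$$\Pr\left[|e(B)-\ell(B)|>\frac j4\right]\le2\exp\left(-\frac{j^2/16}{16j\lambda/q+j/(6q)}\right)\le2\exp\left(-\frac{300\lambda}{16\cdot17}\right)\le2e^{-\lambda}.$$

If all these errors are at most $j/4$, then Step 4 keeps every basis of level $k$, and every basis it keeps has $|\ell(B)-k|\le j/2$. So (2) holds for the new value of $j$.

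Thus a round that starts with (2) gives up or destroys (2) with probability at most $(\frac12N^2+2N)e^{-\lambda}\le N^2e^{-\lambda}$. There are at most $\log_2(2K)\le N$ rounds. The total probability of failure is at most $N^3e^{-\lambda}\le1/N\le1/4$. □

*Proof of Theorem 1.1.* If $k>n-d$, then $k\ge n/d$. In this case $w_k$ is attained on a set of $n-k<d$ constraints, and every basis of level $k$ has fewer than $d$ elements. We examine all sets of fewer than $d$ constraints, spending $O(n)$ time on each. This takes $O(n^d)=O(nk^{d-1})$ time.

Let $k\le n-d$. We pass to the uniform problem $(H,\bar w)$ of Lemma 2.2 and apply Lemmas 3.1 and 3.2 to it. We then repeat the procedure of Lemma 3.3 until one run outputs $\binom{k+d-1}{d-1}$ bases. Since $\bar w_k>-\infty$, Lemma 2.4 shows that this happens exactly when the run has found all proper bases of level $k$. The expected number of runs is at most $4/3$.

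The best proper $\bar w$-basis $\bar B$ of level at most $k$ has level exactly $k$. Otherwise we could delete all its violators and one of its elements. By nondegeneracy, the remaining set would have value below $\bar w(\bar B)=\bar w_k$, although it misses at most $k$ constraints. So $\bar B$ is the best basis on our list, and by Lemma 2.2(ii) the answer is $B(\bar B)$.

Finally, for each of the $O(k^{d-1})$ bases on the list, we compute its basis under $w$ and count the violators of that basis with $O(n)$ evaluations. By Lemma 2.2(iii), this yields all proper $w$-bases of level $k$. Adding up the costs gives the theorem. □

**Remark.** If $k\le n-d$ and $w_k=-\infty$, then by Lemma 2.4 no run reaches the required count. We may therefore drop the assumption $w_k>-\infty$, and answer "$w_k=-\infty$" after $s$ unsuccessful runs. The probability of a wrong answer is at most $4^{-s}$.

## 4. Lower Bounds

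### 4.1. Counting Evaluations

We hide a 0/1 matrix in an LP-type problem, in such a way that the optimum reveals whether the matrix has a zero row.

*Proof of Theorem 1.2.* Partition $H$ into sets $A_1,\dots,A_{d-1},X$. The sets $A_i$ have $k+d-1$ elements in total, and their sizes are as equal as possible. Thus $|X|=n-k-d+1\ge1$ and $|A_i|\ge k/(d-1)$. Let $T=A_1\times\dots\times A_{d-1}$. We also regard the members of $T$ as subsets of $H$. For each $a\in T$, let $Z_a$ be an arbitrary subset of $X$.

*The problem.* For $G\subseteq H$, let $a_i$ and $a_i'$ be the largest and the second largest element of $G\cap A_i$, with $0$ standing for a missing element. Put $a=(a_1,\dots,a_{d-1})$. The value of $G$ is the following sequence, and sequences are compared lexicographically.

(I) If some $a_i'$ is nonzero, take the least such $i$ and put $w(G)=(d+1-i,\,a_1,\dots,a_i,\,a_i')$. The first entry is at least $2$.

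(II) Otherwise, if $a\in T$ and $G\cap Z_a\ne\emptyset$, put $w(G)=(1,\,a_1,\dots,a_{d-1},\,\max(G\cap Z_a))$.

(III) Otherwise put $w(G)=(0,\,a_1,\dots,a_{d-1})$.

When $G$ is enlarged, the first entry does not decrease. If the first entry stays the same, no other entry decreases. This proves monotonicity.

A constraint $h\notin G$ violates $G$ exactly under the following conditions:

* in case (I), if $h\in A_1\cup\dots\cup A_{i-1}$, or $h\in A_i$ and $h>a_i'$;
* in case (II), if $h\notin X$, or $h\in Z_a$ and $h$ exceeds the last entry of $w(G)$;
* in case (III), if $h\notin X$, or $a\in T$ and $h\in Z_a$.

These conditions depend only on $w(G)$, which proves locality.

The nonzero entries of $w(G)$ after the first one form a set of at most $d$ constraints. This set has value $w(G)$, and it lies in every subset of $G$ with this value. So it is the only basis for $G$, and the problem is nondegenerate of dimension at most $d$.

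A basis $B$ of type (III) is violated by the $k+d-1-|B|$ constraints outside $B\cup X$. If $B\in T$, it is also violated by the members of $Z_B$. So it has level at most $k$ exactly if $B\in T$ and $Z_B=\emptyset$. Bases of type (III) have smaller values than all others. Therefore the best basis of level at most $k$ belongs to $T$ if and only if some $Z_a$ is empty.

*The count.* Consider the $T\times X$ matrix whose entry $(a,x)$ is $1$ if $x\in Z_a$, and $0$ otherwise. The value $w(G)$ can be computed by reading at most $|G|$ entries. So the given algorithm decides whether the matrix has a zero row, with error probability at most $1/3$, and it reads at most $d+1$ entries per evaluation. What remains is the standard lower bound for an OR of ANDs (cf. [19]), which we include for completeness.

Let each row contain a single $1$, placed uniformly and independently. Fix a row $a$. Condition on the other rows and on the random choices of the algorithm. Let $s$ be the number of distinct entries that the algorithm reads in row $a$ when this row is replaced by zeros.

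On the original matrix, the algorithm finds the $1$ in row $a$ with probability $s/|X|$. The expected number of entries it reads in that row is at least

$$\frac{(1+2+\dots+s)+(|X|-s)s}{|X|}\ge\frac s2.$$

If it does not find the $1$, it runs in the same way on both matrices. The correct answers for the two matrices differ, so after removing the conditioning, the $1$ is found with probability at least $1/3$. Hence $\mathbb E[s]\ge|X|/3$, and the expected number of entries read in row $a$ is at least $|X|/6$.

Summing over the rows, the expected number of evaluations is at least $|T||X|/(6(d+1))$. Since $|T|\ge(k/(d-1))^{d-1}$, the theorem follows. □

A violation test or a basis change also depends on at most $d+1$ entries, and $\emptyset$ is always a valid starting basis here. So the same bound holds for the primitives of [14].

### 4.2. The Cost of Degeneracy

A *clique* in a $d$-uniform hypergraph will mean a set of $d+1$ vertices all of whose $d$-element subsets are edges. For $d=2$ this is a triangle.

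**Proposition 4.1.** *Fix $d\ge2$ and $c\ge d$. Suppose that a Las Vegas algorithm solves the task of Theorem 1.3, for all LP-type problems of dimension at most $d$ and all $k\le n/2$, in expected time $n^c\log^{O(1)}n$. Then a clique in a $d$-uniform hypergraph with $m$ vertices can be detected in time $m^c\log^{O(1)}m$, with error probability at most $1/3$.*

*Proof.* Taking $d+1$ copies $U_1,\dots,U_{d+1}$ of the vertex set, we may look for a clique with one vertex in each $U_i$.

We first isolate a clique, in the manner of [22]. For each $i$, choose $r_i\in\{0,\dots,\lceil\log_2m\rceil\}$ at random, and keep each vertex of $U_i$ with probability $2^{-r_i}$. Suppose that a clique exists, and consider the parts in order. Let $s\ge1$ be the number of vertices of $U_i$ that, together with the vertices fixed in the earlier parts, lie in a clique of the original hypergraph. With probability $\Omega(1/\log m)$ we have $s\le2^{r_i}<2s$. In that case exactly one of these $s$ vertices is kept with probability at least $1/(2e)$, and we fix it. So with probability $\Omega(\log^{-d-1}m)$ exactly one clique survives.

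Now assume that the remaining hypergraph has at most one clique. Let it have $\mu$ vertices; we may assume $\mu\ge d+2$. Call a set of vertices *admissible* if it has at most one vertex in each part and all its $d$-element subsets are edges. Define

$$w(G)=\begin{cases}d+2&\text{if }G\text{ is not admissible},\\ d+1&\text{if }G\text{ is admissible and meets all of }U_1,\dots,U_d,\\ |G|&\text{otherwise.}\end{cases}$$

This function is monotone. It can be evaluated on small sets in constant time from the adjacency array.

Locality is trivial for the value $d+2$. Otherwise, $F\subsetneq G$ have equal values only if $G$ is the clique and $F=G\setminus U_{d+1}$. In that case every vertex outside $G$ violates $F$, since there is no second clique. A minimal inadmissible set has $2$ or $d$ elements, and the clique is not a basis. So the dimension is at most $d$.

Add $\mu$ constraints that $w$ ignores, and put $k=\mu-d-1\le n/2$. Then $w_k=d+1$ if there is a clique, and $w_k=d+2$ if there is none. In the first case the optimal basis consists of $d$ vertices of the clique.

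We run the assumed algorithm, and stop it if it exceeds twice its bound on the expected time. We answer "yes" only if its output consists of $d$ vertices that extend to a clique, which takes $O(m)$ time to check. Such an answer is always correct, even if several cliques survived. Repeating the experiment $\log^{O(1)}m$ times gives the required error probability. □

If Theorem 1.1 held without nondegeneracy, we could take $c=d$. Cliques could then be detected in time nearly linear in the size of the adjacency array, and we know of no such algorithm. On the other hand, exhaustive search for cliques in hypergraphs has recently been improved by a polynomial factor [9], [3]. So Proposition 4.1 should not be read as evidence that the term $k^{d+1}$ in Theorem 1.3 is optimal.

## 5. Discussion

For $k\le n/2$ the number of evaluations is now known up to a constant factor, with or without degeneracy. For the running time of nondegenerate problems, a gap remains only when $n<k\log^3k$. Can the logarithms be removed? Can Lemma 3.3 be made deterministic? At present, our best bound with no randomization outside the solver is that of Theorem 1.3.

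For degenerate problems with $n=\Theta(k)$, the exponent of the running time lies between $d$ and $d+1$. It would be interesting to know whether the new algorithms for cliques in hypergraphs extend to this setting.

Finally, Lemma 3.1 relies on comparing values. We do not know whether $O(nk^{d-1})$ operations suffice to list the bases of level $k$ in the violator spaces of [8], where only violation tests are available.
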